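# Threshold Circuits for SELECTION: n/2 + o(n) Gates, or O(n/log n) with a Short Checksum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koiran showed that the number of threshold gates needed to select one of $n$ data bits lies between $\Omega(n/\log n)$ and $n+1$, and asked for this gap to be closed. We show that $n/2+o(n)$ gates suffice, depth and weights being unrestricted. We also study circuits that receive, as extra input, a checksum depending on the data only. A checksum of constant length brings the size down to $\epsilon n$. With $n^{\delta}$ checksum bits the optimal size is $\Theta(n/\log n)$, so the VC dimension bound is then tight. The order of growth without a checksum remains open.

## 1 Introduction

The VC dimension is one of the few tools that give lower bounds for circuits of arbitrary depth and weights. Koiran [4] introduced it into circuit complexity through the function $\mathrm{SELECTION}_n(x,y)=y_x$, which returns the bit of $y\in\{0,1\}^n$ with address $x$. He determined the complexity of this function up to one gate for AND/OR circuits, and up to a constant factor for circuits using the linear-bounded sigmoid. For the minimum number $s(n)$ of threshold gates he obtained
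$$\Omega(n/\log n)\le s(n)\le n+1 .$$
The lower bound rests on the VC dimension estimate of Baum and Haussler [1]. That estimate is optimal [8], but Koiran observed that the extremal networks do not seem to give small circuits for SELECTION.

We know of no later improvement of either bound on $s(n)$; see [6] for recent work on this function in the sigmoidal model. Communication complexity gives linear lower bounds on the number of threshold gates for other functions, such as inner product mod 2 [10]. It does not help here, since SELECTION has communication complexity $O(\log n)$ under every partition of its inputs.

In this paper we show that $s(n)\le n/2+o(n)$. Thus a threshold circuit can reach every data bit with far fewer gates than there are bits, which an AND/OR circuit cannot do.

We then ask how far the lower bound can be raised. Its proof remains valid when the circuit is given, free of charge, any extra input bits that depend on $y$ alone. We call such bits a *checksum*. For every fixed $0<\delta<1$, we construct circuits with $O(n/\log n)$ gates that use a checksum of $n^\delta$ bits. With $n/\log^2 n$ bits, our upper and lower bounds differ by a factor of $4+o(1)$.

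More surprisingly, for every $\epsilon>0$ a *constant* number of checksum bits reduces the size to $\epsilon n$. Hence an ordinary circuit with $\epsilon n$ gates can be correct at all $n$ addresses for a constant fraction, depending on $\epsilon$, of all data strings. Our tradeoff between size and checksum length is optimal, up to a constant factor, among circuits in which each gate reads only one short block of data.

## 2 Technical preliminaries

Logarithms are in base 2, and $n$ is a power of 2. The address $x\in\{0,\dots,n-1\}$ is given by its $\log n$ binary digits. We write $[P]$ for the truth value, 0 or 1, of a statement $P$, and set $H(t)=[t\ge0]$.

**Definition 1** *A* threshold circuit *is a sequence of gates, each of which applies $H$ to a real affine combination of the inputs and of the outputs of earlier gates. The last gate gives the output. The* size *is the number of gates, inputs not included.*

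This is the model of [4].

**Definition 2** *A threshold circuit computes $\mathrm{SELECTION}_n$* with a $k$-bit checksum *if there is a map $C:\{0,1\}^n\to\{0,1\}^k$ such that the circuit outputs $y_x$ on input $(x,y,C(y))$, for all $x$ and $y$. The minimum size of such a circuit is denoted $s_k(n)$.*

The map $C$ does not see the address, and the cost of computing it is not counted.

While building a circuit, we call a quantity *available* if it is an affine combination of the inputs and of the gates built so far. Forming such a combination costs nothing, and applying $H$ to it costs one gate. An AND or an OR of available bits, possibly negated, also costs one gate. The following facts are standard.

**Lemma 1** *Let $Q$ be an available quantity with values in $\{0,\dots,2^d-1\}$. Its binary digits can be computed with $d$ gates. If $e$ is an available bit, then $d$ further gates make the product $eQ$ available.*

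*Proof.* The digits are $D_j=H(Q-\sum_{i>j}2^iD_i-2^j)$ for $j=d-1,\dots,0$. The product is $\sum_j2^jH(D_j+e-2)$. □

Our lower bounds use the counting argument behind [1] and [4], in the following form.

**Lemma 2** *Let $X$ be a set of $N$ addresses, and let $Y$ be a set of data strings whose restrictions to $X$ are pairwise distinct. Consider a circuit computing $\mathrm{SELECTION}_n$, possibly with a checksum. Suppose that at all but $m$ gates, the total contribution of the data and checksum inputs is the same for every $y\in Y$. Then $|Y|\le(N+1)^m$.*

*Proof.* For fixed $y\in Y$, each gate has a truth table indexed by $X$. Given the tables of the earlier gates, the next table has the form $x\mapsto H(A(x)+\tau)$. Here $A$ is a known function, and $\tau$ is the contribution of the data and checksum inputs. There are at most $N+1$ such tables as $\tau$ varies, and only one if $\tau$ is constant on $Y$. So at most $(N+1)^m$ sequences of tables occur. The table of the output gate is the restriction of $y$ to $X$, which determines $y\in Y$. □

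## 3 Upper and lower bounds

We begin with the original model.

**Theorem 1** *$\mathrm{SELECTION}_n$ can be computed, without a checksum, by a threshold circuit of size $n/2+O(n^{2/3}\log n)$.*

The main ingredient is a circuit that computes the parity of any requested suffix of a string, using one gate for every two bits. The suffix is specified by a *mask*, that is, a string $u$ of the form $1\cdots10\cdots0$, where either part may be empty. The ones mark the bits to be ignored.

**Lemma 3** *There is a threshold circuit of size $p+1$ which, given $z\in\{0,1\}^{2p}$ and a mask $u\in\{0,1\}^{2p}$, outputs $\bigoplus_{l:\,u_l=0}z_l$.*

*Proof.* Set $R_0=-1$. For $i=1,\dots,p$, define a gate $c_i$ and an available quantity $R_i$ by
$$c_i=H\Big(z_{2i-1}+z_{2i}-1-2u_{2i-1}+\tfrac1{10}R_{i-1}\Big),$$
$$R_i=z_{2i-1}+2z_{2i}-3c_i-\tfrac32u_{2i-1}-2u_{2i}+\tfrac1{10}R_{i-1}.$$
The output gate is $H(R_p)$. We prove by induction that
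$$|R_i|\le4\qquad\text{and}\qquad H(R_i)=\bigoplus_{l\le2i,\ u_l=0}z_l. \tag{1}$$
This holds for $i=0$. For the inductive step, write $d=z_{2i-1}+2z_{2i}\in\{0,1,2,3\}$ and $\eta=R_{i-1}/10$. Then $|\eta|\le0.4$ and $H(\eta)=H(R_{i-1})$. Since $u$ is a mask, there are four cases.

1. *$u_{2i-1}=u_{2i}=1$.* All bits so far are ignored. We have $c_i=0$ and $R_i=d-\frac72+\eta<0$.

2. *$u_{2i-1}=1$ and $u_{2i}=0$.* Only $z_{2i}$ counts. We have $c_i=0$ and $R_i=d-\frac32+\eta$, so $H(R_i)=[d\ge2]=z_{2i}$.

3. *$u_{2i-1}=u_{2i}=0$ and $z_{2i-1}=z_{2i}$.* Then $c_i=z_{2i}$, so $d=3c_i$ and $R_i=\eta$. Hence $H(R_i)=H(R_{i-1})$.

4. *$u_{2i-1}=u_{2i}=0$ and $z_{2i-1}\ne z_{2i}$.* Then $d\in\{1,2\}$ and $c_i=H(R_{i-1})$. If $c_i=0$, then $R_i=d+\eta>0$. If $c_i=1$, then $R_i=d-3+\eta<0$. Hence $H(R_i)=1-H(R_{i-1})$.

In every case $H(R_i)$ is the required parity and $|R_i|\le3.9$. This proves (1). □

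The hyperplanes $z_{2i-1}+z_{2i}=1$ also underlie the essential covers of the cube constructed by Linial and Radhakrishnan [7]. To pass from parities to a single bit, we add two parities taken over sets that differ in one position, as in two-server private information retrieval [2]. Using Lemma 3 twice on the same data would cancel our saving. We therefore arrange that one of the two sets belongs to a small family, all of whose parities can be computed directly.

*Proof of Theorem 1.* Assume $n\ge4$ and let $r=2^{\lceil(\log n)/3\rceil}$. Arrange the data in $n/r^2$ square arrays of side $r$. Write $y_{a,j,l}$ for the entry of array $a$ in row $j$ and column $l$, where $1\le j,l\le r$. The address bits split into three groups, which specify an array $\alpha$, a row $\beta$ and a column $\gamma$. We must output $y_{\alpha,\beta,\gamma}$. The construction has three stages.

First, we compute the $r$ bits $[\beta=j]$ with one AND gate each. Since $\gamma$ is available, we can then compute the $r^2$ bits
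$$u_{j,l}=H(\gamma-l-[\beta=j]).$$
Each $u_j=(u_{j,1},\dots,u_{j,r})$ is a mask. It keeps the columns $l>\gamma$ if $j\ne\beta$, and the columns $l\ge\gamma$ if $j=\beta$. These masks are shared by all the arrays.

Second, we apply Lemma 3 to row $j$ of array $a$ with mask $u_j$, for every $a$ and $j$. Call the result $o_{a,j}$. There are $n/r$ rows in all, so this stage uses $(n/r)(r/2+1)=n/2+n/r$ gates.

Third, for each of the $n/r$ pairs $(a,l)$, consider the available integer
$$Q_{a,l}=\sum_{j=1}^r\Big(o_{a,j}+\sum_{l'>l}y_{a,j,l'}\Big)\in\{0,\dots,r^2\}.$$
By Lemma 1, its last digit can be computed with $2\log r+1$ gates. In $Q_{\alpha,\gamma}$, the term for a row $j\ne\beta$ is even, while the term for row $\beta$ has the parity of $y_{\alpha,\beta,\gamma}$. Therefore
$$y_{\alpha,\beta,\gamma}=\bigvee_{a,l}\Big([\alpha=a]\wedge[\gamma=l]\wedge[Q_{a,l}\text{ is odd}]\Big).$$
Each conjunction is a single AND gate, reading address bits and one digit.

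The total size is at most
$$r+r^2+\frac n2+\frac nr(2\log r+3)+1=\frac n2+O(n^{2/3}\log n).\qquad\square$$

We now turn to circuits with a checksum.

**Theorem 2** *The following bounds hold.*

1. *For every $k$, $s_k(n)\ge n/\log(n+1)$.*
2. *If $k=k(n)$ tends to infinity and $k=o(n/\log n)$, then $s_k(n)\le(4+o(1))\,n/\log k$.*
3. *For every $0<\epsilon<1$ there is a constant $k=2^{O(1/\epsilon)}$ such that $s_k(n)\le\epsilon n$ for all sufficiently large $n$.*

In particular, $s_k(n)=\Theta(n/\log n)$ for $k=\lfloor n^\delta\rfloor$ with fixed $0<\delta<1$. For $k=\lfloor n/\log^2n\rfloor$, the first two bounds differ by a factor of $4+o(1)$.

The upper bounds come from a more precise statement. Call a circuit *$b$-local* if the data bits can be partitioned into blocks of size at most $b$ so that every gate has nonzero weights on data bits of at most one block. Its links to address bits, checksum bits and other gates are unrestricted.

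**Theorem 3** *For every integer $b\ge1$, $\mathrm{SELECTION}_n$ can be computed with a checksum of $2^{b+1}(b+1)$ bits by a $b$-local threshold circuit of size*
$$\frac{4n}b+O\Big(\frac n{2^b}+b\,2^b\Big),$$
*where the implied constant is absolute.*

View a block as a $b$-bit integer $W$. Reading $W$ by binary search takes $b$ comparisons, but two comparisons can test a guess. We shall turn these tests into permutations that are cheap to evaluate, and use the checksum to invert them. The inversion will produce a correct guess for the requested block.

Let $q=2^b$ and $\Sigma=\{0,\dots,2q-1\}$. A *segment* is a sequence of $q$ blocks $W_1,\dots,W_q\in\{0,\dots,q-1\}$. It defines a map $\rho:\Sigma\to\Sigma$ by a variant of the Lehmer code [5]. List the elements of $\Sigma$ in increasing order, numbering positions from 0. For $i=1,\dots,q$, delete the element currently in position $W_i$ and close the gap. This position exists, since the list has more than $q$ elements before each deletion. Set
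$$\rho(v)=\begin{cases}q+i-1&\text{if $v$ is deleted at step $i$,}\\ \text{the final position of $v$}&\text{if $v$ is never deleted.}\end{cases}$$
The deleted elements receive the values $q,\dots,2q-1$, and the others receive $0,\dots,q-1$. Thus $\rho$ is a permutation, whatever the data.

**Lemma 4** *Let $v\in\Sigma$ be an available quantity. With $2q+2b+4$ gates one can make $\rho(v)$ available and compute bits $D_0,\dots,D_{b-1}$ with the following property: if $\rho(v)=q+i-1$ for some $1\le i\le q$, these bits are the digits of $W_i$. If the affine expression for $v$ contains no data input, then neither does that for $\rho(v)$, and each new gate reads at most one block.*

*Proof.* We follow the position of $v$ in the list. Set $v_0=v$, and for $i=1,\dots,q$ define
$$g_i=H(v_{i-1}-W_i),\qquad h_i=H(v_{i-1}-W_i-1),$$
$$e_i=g_i-h_i,\qquad v_i=v_{i-1}-h_i+(3q-i)e_i.$$
Only $g_i$ and $h_i$ are gates. All values are integers, so $h_i=[v_{i-1}>W_i]$ and $e_i=[v_{i-1}=W_i]$.

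As long as $v$ has not been deleted, $v_i$ is its position after step $i$. If $v$ is never deleted, then all the $e_i$ vanish and $v_q=\rho(v)<q$.

Suppose instead that $v$ is deleted at step $i$. Then $e_i=1$, $h_i=0$ and $v_i=W_i+3q-i$. By induction on $j$,
$$v_j=W_i+3q-j\ge2q\qquad(i\le j\le q),$$
because such a value exceeds every block and is therefore decremented at the next step. So $e_j=0$ for all $j\neq i$, and $v_q=2q+W_i$.

In both cases $0\le v_q<2^{b+2}$, the sum $E=\sum_ie_i$ is a bit, and
$$\rho(v)=(1-E)\,v_q+\sum_{i=1}^q(q+i-1)e_i .$$
By Lemma 1, $2(b+2)$ more gates give the digits of $v_q$ and make $\rho(v)$ available. We take for $D_0,\dots,D_{b-1}$ the $b$ low-order digits of $v_q$. The last assertion holds because the only data inputs we have introduced are those of $W_i$, in the gates $g_i$ and $h_i$. □

The next step adapts an idea of Hellman [3], also used in the shortcut method of Munro, Raman, Raman and Rao [9]. To invert a permutation, one moves forward, jumps back along a stored pointer, and moves forward again. Here we pass through many different permutations, and a single table of pointers serves them all.

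*Proof of Theorem 3.* Pad the data with constant zeros and cut it into $t=\lceil n/(qb)\rceil$ segments. Let $\rho_1,\dots,\rho_t$ be their permutations, and set
$$P=\rho_t\circ\cdots\circ\rho_1.$$
The checksum is the table of $P^{-1}$, which has $2q$ entries of $b+1$ bits each.

*Decoding the address.* Write $x=(\lambda-1)qb+(\iota-1)b+\kappa$ with $1\le\lambda\le t$, $1\le\iota\le q$ and $0\le\kappa<b$. We want digit $\kappa$ of block $\iota$ in segment $\lambda$. The gates $H(x-\ell qb)$, for $1\le\ell<t$, make $\lambda$ and all the bits $[\lambda=\ell]$ available. The remainder $x-(\lambda-1)qb$ is then available, and we treat $\iota$ and $\kappa$ in the same way. This takes at most $t+q+b$ gates.

*First pass.* Set $w_0=0$, and for $\ell=1,\dots,t$ compute
$$w_\ell=[\lambda=\ell]\,(q+\iota-1)+[\lambda\ne\ell]\,\rho_\ell(w_{\ell-1}).$$
By Lemmas 1 and 4, each step takes $2q+O(b)$ gates. At the end,
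$$w_t=(\rho_t\circ\cdots\circ\rho_{\lambda+1})(q+\iota-1), \tag{2}$$
where an empty composition is the identity.

*Table lookup.* The bits $[w_t=w]=H(w_t-w)-H(w_t-w-1)$, for $w\in\Sigma$, cost $O(q)$ gates. Each entry $P^{-1}(w)$ is available from the checksum. By Lemma 1, $O(qb)$ gates therefore give
$$w'_0=\sum_{w\in\Sigma}[w_t=w]\,P^{-1}(w)=P^{-1}(w_t).$$

*Second pass.* Using fresh copies of the circuit of Lemma 4, compute $w'_\ell=\rho_\ell(w'_{\ell-1})$ for $\ell=1,\dots,t$. Let $D_{\ell,0},\dots,D_{\ell,b-1}$ be the bits produced for segment $\ell$. We have
$$(\rho_t\circ\cdots\circ\rho_{\lambda+1})(w'_\lambda)=P(w'_0)=w_t.$$
The $\rho_\ell$ are injective, so comparison with (2) gives
$$\rho_\lambda(w'_{\lambda-1})=w'_\lambda=q+\iota-1.$$
By Lemma 4, the bits $D_{\lambda,j}$ are the digits of the requested block. Hence
$$y_x=\bigvee_{\ell,j}\big([\lambda=\ell]\wedge[\kappa=j]\wedge D_{\ell,j}\big),$$
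which costs $tb+1$ gates.

The total size is $4qt+O(tb+qb)$. The stated bound follows from $qt\le n/b+q$ and $tb\le n/q+b$. Only the gates $g_i$ and $h_i$ of Lemma 4 read data inputs, and each reads one block, so the circuit is $b$-local. □

*Proof of Theorem 2.* For part 1, apply Lemma 2 to all addresses and all data strings, with $m$ equal to the size of the circuit.

For part 2, apply Theorem 3 with the largest $b$ such that $2^{b+1}(b+1)\le k$. Then $b=(1-o(1))\log k$, and both $n/2^b$ and $b2^b$ are $o(n/\log k)$.

For part 3, take $b=\lceil c/\epsilon\rceil$ for a sufficiently large absolute constant $c$. The size in Theorem 3 is then at most $\epsilon n/2$ plus a term independent of $n$. □

These constructions also tell us something about circuits without a checksum.

**Corollary 1** *For each of the following pairs $(M,\mu)$ and all sufficiently large $n$, there is an ordinary threshold circuit of size at most $M$ which, for at least a fraction $\mu$ of the strings $y$, outputs $y_x$ at every address $x$:*

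1. *$M=\epsilon n$ for any fixed $0<\epsilon<1$, with $\mu>0$ depending only on $\epsilon$;*
2. *$M=(4/\delta+o(1))\,n/\log n$ and $\mu=2^{-n^\delta}$, for any fixed $0<\delta<1$.*

*Proof.* In the circuits of Theorem 2, replace the $k$ checksum inputs by the most frequent value of the checksum. This value occurs for at least a fraction $2^{-k}$ of the strings. □

Finally, we show that no local construction can achieve a substantially better tradeoff, even for very short checksums.

**Theorem 4** *For $8\le k\le n/2$, the minimum size of a $k$-local threshold circuit computing $\mathrm{SELECTION}_n$ with a $k$-bit checksum is $\Theta(n/\log k)$, with absolute implied constants.*

*Proof.* For the upper bound, apply Theorem 3 with the largest $b$ such that $2^{b+1}(b+1)\le\max(8,\min(k,\sqrt n))$. Then $b\le k$, $b=\Theta(\log k)$ and $b2^b=O(\sqrt n)$.

For the lower bound, consider a $k$-local circuit of size $M$. Say that a gate is *attached* to a block if it reads a data bit of that block. Sort the blocks by increasing number of attached gates per bit, and take the shortest initial sequence containing at least $2k$ bits. Let $X$ be the set of addresses in these blocks, let $N=|X|$, and let $m$ be the number of gates attached to them. Then
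$$2k\le N<3k\qquad\text{and}\qquad m\le MN/n.$$

Among the $2^N$ strings that vanish outside $X$, choose a set $Y$ of at least $2^{N-k}$ strings with the same checksum. On $Y$, the contribution of the data and checksum inputs can vary only at the $m$ attached gates. Lemma 2 gives
$$\frac N2\le N-k\le m\log(N+1)\le\frac{MN}n\log(3k).$$
Hence $M\ge n/(2\log(3k))$. □

## 4 Final Remarks

We have not determined whether $s(n)$ is linear. If it is, Theorem 1 shows that the constant is at most $1/2$, and Corollary 1 limits the possible proofs. An argument that gives a bound $cn$, with a fixed $c>0$, cannot apply to all sets of data strings of constant density. An argument that gives $\omega(n/\log n)$ cannot apply to all sets of density $2^{-n^\delta}$. By contrast, Lemma 2 loses only a factor $1-o(1)$ on such sets.

The checksum in Theorem 3 cannot be removed while keeping the same access to the data. Suppose that each gate sees the data only through a multiple of the binary value $W$ of one block, and that there is no checksum. Fix all blocks but one, of $b$ bits, and request its least significant bit. The outputs of the gates attached to that block determine the outputs of all gates, and the values of $W$ producing given outputs form an interval. The answer alternates with $W$, so at least $b$ gates are attached to the block. Such a circuit therefore needs $n$ gates in all. With a checksum of constant length, circuits of the same kind need only $\epsilon n$.

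Both of our constructions have depth polynomial in $n$. It would be interesting to know whether the same savings are possible in constant depth, and whether Theorem 4 holds without the locality assumption.
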